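# How Model Agnostic Are Sample Weights? A Sharp Law for Transfer Across Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample weights that remove spurious correlations can be searched on a small network and reused on a larger one. We determine what such a search guarantees for ridge-regularized networks with frozen random neurons, allowing arbitrary data and arbitrary neuron distributions. Define the size of a network as width × kernel norm / weight decay. Suppose a weight function has out-of-distribution (OOD) regret at most $\epsilon$ at all sizes up to $t_0$. We prove that its worst-case regret at a larger size $T$ is $\epsilon^{\alpha}$, up to factors polynomial in $T$ and $\alpha\log(1/\epsilon)$. The exponent is an explicit ratio of elliptic integrals, of order $e^{-\frac{\pi}{2}(\sqrt T-\sqrt{t_0})}$. In particular, guaranteeing transfer to twice the width requires doubly exponential accuracy, and we find the sharp threshold. The proof shows that risk curves are always analytic inside one fixed parabola, and that they can imitate analytic functions on any larger one.

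## 1 Introduction

Models trained by empirical risk minimization (ERM) often rely on features whose correlation with the label changes at test time. MAPLE (Zhou et al., 2022) counters this with bilevel optimization. Its inner loop trains a freshly initialized network on weighted data, and its outer loop adjusts the weights to reduce an OOD risk. Its authors call the method *model agnostic*, and report that weights found with ResNet-18 also work for ResNet-50.

Their theory concerns one model at a time. It shows that ideal weights exist in the linear case, and that an approximate solution of the outer loop is nearly optimal for the model used in the search. The transfer experiment raises a different question:

*If sample weights are $\epsilon$-optimal for all narrow networks, how far from optimal can they be for a wider one?*

We answer this for random-feature networks. In our setting one ideal weight function is optimal at every width. A failure of transfer therefore means that narrow networks cannot distinguish the ideal weights from harmful ones.

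Our approach treats width as a complex variable. The expected risk of every random-feature network is analytic in the parabola $|\operatorname{Im}\sqrt t|<1$, where $t$ is the normalized width. This domain cannot be enlarged. A group of neurons that saturates its input space at size $b$ creates singularities at $t=(\sqrt b\pm i)^2$, and these points sweep out the boundary. Superposing such groups lets us prescribe the regret curve.

We make the following contributions:

- We find the exact exponent of transfer, with bounds that do not depend on the input dimension, the activation or the data distribution (Theorem 4.3).
- We show that transfer to $r$ times the width has a sharp threshold at $\log\log(1/\epsilon)\sim\frac{\pi}{2}(\sqrt r-1)\sqrt{t_0}$ (Theorem 4.4).
- We determine what any finite set of proxy widths guarantees. No finite set forces the regret of the larger model to vanish (Theorem 4.5).

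## 2 Related Work

**Reweighting and Proxy Models.** Bilevel reweighting is used by Ren et al. (2018) for label noise and by Zhou et al. (2022) for OOD learning. Coleman et al. (2020) and Xie et al. (2023) choose data using small proxies. The closest transfer guarantee we know is that of Wang et al. (2025). They prove that random-feature models trained with a small learning rate rank two datasets as the infinite-width model does, once the width exceeds a threshold. We do not require the proxy to be close to infinite width, and we give matching lower bounds.

**Extrapolation of Risk Curves.** The role of harmonic measure in analytic continuation is classical; see Ransford (1995) and, for algorithms, Demanet and Townsend (2019). Trefethen (2020) shows that digits are lost at the rate $e^{-\pi x/2}$ along a strip, which is the source of our constant $\pi/2$. The preprint arXiv:2612.50236 applies harmonic measure to bias curves in learning. Those curves are analytic in a cut plane, which gives the exponent $\frac2\pi\arcsin M^{-1/2}$ for extrapolation by a factor $M$. We show that, for general random features, no positive exponent depends only on the ratio of widths. Our new ingredients are the exact domain of analyticity and the converse construction.

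**Analyticity and Prescribed Curves.** Duerinckx and Gloria (2016) prove that homogenized coefficients are analytic in a Bernoulli parameter. Our upper bound uses the symmetrization step of the polynomial method (Nisan and Szegedy, 1994). Chen et al. (2021) prescribe the rises and falls of a generalization curve in linear regression. We need quantitative control of the whole curve at fixed weight decay.

## 3 Preliminaries

**Notations.** Let $P$ be the training law of $(x,y)$ on a Euclidean space. A weight function $w>0$ satisfies $\mathbb Ew=1$ and defines $P_w=wP$. Constants $c,C>0$ are absolute, and $c_B,C_B>0$ depend only on a parameter $B>1$. For $h>0$, define the convex parabolic region
$$D_h=\{t\in\mathbb C:|\operatorname{Im}\sqrt t|<h\}=\{t:|t|-\operatorname{Re}t<2h^2\}.$$

### 3.1 Weighted Training

A *neuron* is a random function $\phi$ of $x$, such as a ReLU unit with random parameters. A network has independent neurons $\phi_1,\dots,\phi_m$ with a common law, and computes $f_\theta=\sum_j\theta_j\phi_j$. The inner loop returns the minimizer $\theta^*(w)$ of
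$$\mathcal L(\theta;w)=\mathbb E_{P_w}(y-f_\theta(x))^2+\lambda\|\theta\|^2.$$
The weight decay $\lambda>0$ is the same at all widths.

### 3.2 OOD Risk

Fix a reference weight $\bar w$. Put $\bar P=P_{\bar w}$ and $\mathcal H=L^2(\bar P)$, and take the OOD risk to be $\mathcal R(\theta)=\mathcal L(\theta;\bar w)$. Then $\bar w$ is optimal for every network.

Our upper bounds allow any $\bar w$. Our lower bounds use the ideal weight of Zhou et al. (2022),
$$\bar w=\frac{P(y,z_c)P(z_s)}{P(y,z_c,z_s)},\tag{1}$$
where $x=(z_c,z_s)$ consists of core and spurious features.

## 4 Transfer of Sample Weights Across Width

We first define the worst-case transfer error and state its sharp bounds. We then give the two structural results behind them, and an extension to invariant risk minimization (IRM). Proofs are in the appendix.

### 4.1 Formulation

**Assumption 4.1.**

1. $\|y\|_{\mathcal H}\le1$.
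2. $\mathbb E\|\phi\|_{\mathcal H}^2<\infty$, and the kernel operator satisfies $\|\mathbb E\,\phi\otimes\phi\|\le\kappa$.
3. $B^{-1}\le w/\bar w\le B$.

A network of *size* $t$ has a Poisson number of neurons with mean $t\lambda/\kappa$. We write $\mathbb E_t$ for expectation over such a network. Exact widths are discussed at the end of Section 4.3.

**Definition 4.2.** The regret of $w$ at size $t$ is
$$\mathcal E(t)=\mathbb E_t\big[\mathcal R(\theta^*(w))-\mathcal R(\theta^*(\bar w))\big].$$
For a set $\Gamma$ of proxy sizes and a target size $T$, let
$$\Omega(\epsilon;\Gamma,T)=\sup\{\mathcal E(T):\mathcal E(t)\le\epsilon\text{ for all }t\in\Gamma\}.$$
The supremum is over all distributions, neuron laws, weights and values of $\lambda,\kappa$ satisfying Assumption 4.1 with the given $B$.

### 4.2 Sharp Transfer Bounds

#### 4.2.1 A Range of Proxy Widths

For $1\le t_0<T$, define
$$\alpha=\frac{\int_{\sqrt T}^\infty(\cosh\pi u-\cosh\pi\sqrt{t_0})^{-1/2}\,du}{\int_{\sqrt{t_0}}^\infty(\cosh\pi u-\cosh\pi\sqrt{t_0})^{-1/2}\,du}.\tag{2}$$

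**Theorem 4.3 (Exact exponent).** Let $\epsilon\in(0,1)$, $\Pi=\epsilon^\alpha$ and $L=1+\log(1/\Pi)$. Then
$$c_B(TL)^{-8}\,\Pi\ \le\ \Omega(\epsilon;[0,t_0],T)\ \le\ C_B(TL)^3\,\Pi.\tag{3}$$
Moreover,
$$0.6\,e^{-\frac\pi2(\sqrt T-\sqrt{t_0})}\le\alpha\le e^{-\frac\pi2(\sqrt T-\sqrt{t_0})}.\tag{4}$$

Thus $\Omega=\epsilon^{\alpha+o(1)}$ as $\epsilon\to0$. The exponent stays bounded away from zero only while $T-t_0=O(\sqrt{t_0})$. Further out, extremely accurate proxies can hide a regret of constant order.

**Theorem 4.4 (Accuracy threshold).** Fix $r>1$ and $\gamma>0$, and put $\gamma^*=\frac\pi2(\sqrt r-1)$. Let $T=rt_0$ and $\epsilon=\exp(-e^{\gamma\sqrt{t_0}})$. As $t_0\to\infty$:

- if $\gamma>\gamma^*$, then $\Omega(\epsilon;[0,t_0],T)\to0$;
- if $\gamma<\gamma^*$, then $\liminf\Omega(\epsilon;[0,t_0],T)>0$.

Fitting a scaling law to the proxy risks cannot avoid these lower bounds. Offer a selection rule the two candidates $w$ and $\bar w$, and report their proxy risks to accuracy $\epsilon$. The two reports can be identical. For one ordering of the candidates, a rule that uses only these reports selects $w$ with probability at least $1/2$.

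#### 4.2.2 Finitely Many Proxy Widths

**Theorem 4.5 (Finite sets).** Let $T\ge1$ and let $\Gamma=\{t_1,\dots,t_k\}\subset(0,T)$ consist of distinct points. Then $\lim_{\epsilon\downarrow0}\Omega(\epsilon;\Gamma,T)$ obeys both bounds in (3), with
$$\Pi=\prod_{j=1}^k\tanh^2\frac{\pi(\sqrt T-\sqrt{t_j})}4\,\tanh^2\frac{\pi(\sqrt T+\sqrt{t_j})}4,\qquad L=1+\log(1/\Pi).$$

Arbitrarily high accuracy at finitely many widths therefore leaves a positive worst-case regret. If all $t_j\le t_0$ and $\sqrt T\ge\sqrt{t_0}+1$, then $\log(1/\Pi)\le Ck\alpha$. Each constant-factor reduction of $\Pi$ then costs at least of order $1/\alpha$ widths.

### 4.3 Characterization of Risk Curves

Let $G=\lambda^{-1}\sum_j\phi_j\otimes\phi_j$ and $R=(I+G)^{-1}$, acting on $\mathcal H$. The network trained with $\bar w$ has residual $Ry$.

**Theorem 4.6 (Analyticity).** Suppose part 2 of Assumption 4.1 holds. Let $\Psi$ be a $q$-linear form on bounded operators with $|\Psi(A_1,\dots,A_q)|\le\prod_i\|A_i\|$. Then $F(t)=\mathbb E_t\Psi(R,\dots,R)$ extends analytically to $D_1$, and
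$$|F(t)|\le(1-|\operatorname{Im}\sqrt t|)^{-q}.$$

**Theorem 4.7 (Realization).** Let $T\ge1$ and $\delta\in(0,1]$. Let $F$ be analytic on $D_{1+\delta}$ and real on the real axis, with
$$|F(t)|+T|F'(t)|+T^2|F''(t)|\le e^{-\operatorname{Re}t/T}\qquad(t\in D_{1+\delta}).\tag{5}$$
For every $\iota>0$ there is a problem satisfying Assumption 4.1, with $w\equiv1$ and $\bar w$ given by (1), such that
$$\mathcal E(t)\le F(t)^2+\iota\ \text{ on }[0,T],\qquad \mathcal E(t)\ge c_B\delta^4F(t)^2-\iota\ \text{ on }[1,T].$$

The constructed problems have linear neurons, one spurious coordinate and a strictly positive density. Under $\bar P$ the input is standard Gaussian, and the kernel is $\kappa\langle x,x'\rangle$. So the lower bounds hold even for an isotropic linear kernel. Since $w\equiv1$, it is plain ERM that looks debiased on all proxies and then uses the spurious feature at the target size.

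**Remark (Exact widths).** The regret of any single network is at most $B^4$ (Appendix A). Expected regret at most $\epsilon$ at all exact widths up to $m$ therefore implies
$$\mathcal E(t)\le\epsilon+B^4\Pr\big(\mathrm{Poi}(t\lambda/\kappa)>m\big).$$
In the other direction, Stirling's formula bounds the expected regret at exact width $M$ by $e\sqrt M\,\mathcal E(M\kappa/\lambda)$. The lower-bound construction uses only a law of large numbers for neuron counts, so it also works for exact widths.

### 4.4 Extension to IRM

Analyticity also applies when no candidate is close to ideal. Given finitely many environments $P_e$, let $\mathcal L_e(f)=\mathbb E_{P_e}(y-f)^2$. The IRMv1 risk (Arjovsky et al., 2019) adds to $\sum_e\mathcal L_e$ a multiple of $\sum_e(\mathbb E_{P_e}[(y-f)f])^2$. The REx risk (Krueger et al., 2021) instead adds a multiple of the variance of $\mathcal L_e$ over $e$.

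**Proposition 4.8.** Let $\mathcal W$ be finite. For every $w\in\mathcal W$, suppose that $dP_e/dP_w\le B$ and that parts 1–2 of Assumption 4.1 hold in $L^2(P_w)$, with a common $\kappa$. Let $J_w(t)$ be the expected IRMv1 or REx risk after training with $w$ at size $t$. From $\epsilon$-accurate values of these curves on $[0,t_0]$, one can select $\hat w$ with
$$J_{\hat w}(T)\le\min_{w\in\mathcal W}J_w(T)+C'(TL)^4\epsilon^\alpha.$$
Here $L=1+\alpha\log(1/\epsilon)$, and $C'$ depends only on $B$, the number of environments and the penalty coefficient.

## 5 Conclusion

For random-feature networks, near-optimality of sample weights on a range of small widths does constrain their regret at every larger width. The best possible exponent, however, decays exponentially in the gap between the square roots of the sizes. Explaining the transfer observed in practice will require structure beyond accuracy on the proxies.

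# Supplementary Materials

1. Appendix A expresses the regret through the resolvent.
2. Appendices B and C prove Theorems 4.6 and 4.7.
3. Appendix D derives the transfer bounds.
4. Appendix E discusses limitations and future directions.

Rescaling the neurons, we take $\lambda=1$ throughout.

## A Regret and the Resolvent

Let $U$ be multiplication by $w/\bar w-1$ on $\mathcal H$, so that $\|U\|\le B$. Define
$$Q(t)=\mathbb E_t\langle URy,(I-R)URy\rangle.$$

**Lemma A.1.** $B^{-2}Q(t)\le\mathcal E(t)\le B^2Q(t)$.

*Proof.* Write $\Phi\theta=f_\theta$, so that $G=\Phi\Phi^*$. Put
$$\bar H=I+\Phi^*\Phi,\qquad H=I+\Phi^*(I+U)\Phi.$$
Then $B^{-1}\bar H\preceq H\preceq B\bar H$ and $\Phi\bar H^{-1}\Phi^*=I-R$. Subtracting the two normal equations gives
$$H(\theta^*(w)-\theta^*(\bar w))=d,\qquad d:=\Phi^*URy.$$
The regret of this network is $\|\bar H^{1/2}H^{-1}d\|^2$. The matrix $\bar H^{1/2}H^{-1}\bar H^{1/2}$ has spectrum in $[B^{-1},B]$. So the regret is within a factor $B^2$ of
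$$d^\top\bar H^{-1}d=\langle URy,(I-R)URy\rangle\le B^2.$$
Taking expectations finishes the proof. ∎

## B Proof of Theorem 4.6

Draw $N$ independent neurons. By the law of large numbers in Hilbert–Schmidt norm, there are numbers $\tau_N=(1+o(1))N\kappa$ such that the event
$$\mathcal A_N=\Big\{\Big\|\sum_{j\le N}\phi_j\otimes\phi_j\Big\|\le\tau_N\Big\}$$
has probability tending to one.

Let $s_j$ be independent Bernoulli variables with mean $p=t/(N\kappa)$, and form $R$ from $G=\sum_js_j\phi_j\otimes\phi_j$. Define
$$F_N(t)=\mathbb E[\mathbf 1_{\mathcal A_N}\Psi(R,\dots,R)].$$
This is a polynomial in $t$. The number of retained neurons converges in total variation to $\mathrm{Poi}(t/\kappa)$. Hence $F_N(t)\to F(t)$ for every $t\ge0$.

Put $\sigma=\sqrt{1+\tau_N}$ and $\rho=(\sigma+1)/(\sigma-1)$, and let $\mathsf T_k$ be the Chebyshev polynomials. The Fourier series of the Poisson kernel gives
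$$\frac1{1+v}=\frac1\sigma\sum_{k\in\mathbb Z}\rho^{-|k|}\mathsf T_{|k|}(1-2v/\tau_N),\qquad0\le v\le\tau_N.$$
On $\mathcal A_N$, apply this identity to $G$ in each argument of $\Psi$.

The operator $\mathsf T_k(I-2G/\tau_N)$ is a contraction and has degree at most $k$ in the variables $s_j$. Apart from its scalar coefficient, the expected term indexed by $(k_1,\dots,k_q)$ is therefore a polynomial in $p$ of degree at most $\sum_i|k_i|$, bounded by one on $[0,1]$.

Bernstein's inequality states that a polynomial of degree $n$ bounded by one on $[0,1]$ has modulus at most $r^n$ at $p=\sin^2\vartheta$, where $r=e^{2|\operatorname{Im}\vartheta|}$. The expansion thus converges locally uniformly in the ellipse $r<\rho$. It equals $F_N$ there by the identity theorem, and
$$|F_N(t)|\le\Big(\frac1\sigma\sum_{k\in\mathbb Z}(r/\rho)^{|k|}\Big)^q=\Big(\frac1\sigma\coth\frac{\log\rho-\log r}2\Big)^q.$$
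As $N\to\infty$, we have $\sigma\log\rho\to2$ and $\sigma\log r\to2|\operatorname{Im}\sqrt t|$, locally uniformly in $t$. The bound therefore tends to $(1-|\operatorname{Im}\sqrt t|)^{-q}$ locally uniformly on $D_1$. Vitali's theorem gives the extension and its bound. ∎

The function $Q$ is a bilinear term minus a trilinear term. Consequently it is analytic on $D_1$, and
$$|Q|\le2B^2\delta^{-3}\quad\text{on }D_{1-\delta}.\tag{6}$$

## C Proof of Theorem 4.7

For $b>0$ and $t\ge0$, define
$$\Delta=(1+t+b)^2-4tb,\qquad\ell_b(t)=\frac{\sqrt\Delta-1-t+b}{2b}.$$
We use the Marchenko–Pastur law in the following form. If $\omega_1,\dots,\omega_n$ are independent $\mathcal N(0,bI_N/N)$ vectors and $n/N\to t/b$, then
$$\frac1N\operatorname{tr}\Big(I+\sum_i\omega_i\omega_i^\top\Big)^{-1}\to\ell_b(t)\quad\text{in probability}.\tag{7}$$
We first write $F$ as a signed mixture of the curves $\ell_b$. We then turn this mixture into a reweighting problem.

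**Lemma C.1.** On $\mathbb R^2$, let $k(v)=\pi^{-1}(1+|v|^2)^{-2}$ and $\chi_b(v)=(\pi b)^{-1}\mathbf 1_{|v|^2\le b}$. Then
$$\ell_b(t)=\int_{|v|^2>t}(k*\chi_b)(v)\,dv.$$

The integral is the classical one for the radiative view factor between coaxial discs.

*Proof.* Both $k$ and $\chi_b$ are probability densities. Let $V(t,b)=b\int_{|v|^2\le t}k*\chi_b$. In polar coordinates,
$$\partial_t\partial_bV=\frac1{2\pi}\int_0^{2\pi}\frac{d\vartheta}{(1+t+b-2\sqrt{tb}\cos\vartheta)^2}=\frac{1+t+b}{\Delta^{3/2}}.$$
Direct differentiation gives the same mixed derivative for
$$b(1-\ell_b(t))=\tfrac12(1+t+b-\sqrt\Delta).$$
Both functions vanish when $t=0$ or $b=0$, so they are equal. ∎

**Lemma C.2.** Under (5), there is a real signed measure $\mu$ on $(0,\infty)$ such that
$$F(t)=\int\ell_b(t)\,d\mu(b)\quad(t\ge0),\qquad\|\mu\|_{\rm TV}\le C_0\delta^{-2},$$
where $C_0\ge1$ is absolute.

*Proof.* Define $\psi(v)=-F'(v\cdot v)/\pi$, so that $F(t)=\int_{|v|^2>t}\psi$. We will solve $k*\nu=\psi$ and decompose $\nu$ into discs.

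*Step 1: a complex shift.* Put $h=1+\delta/2$. For $v,v'\in\mathbb R^2$, the number $z=(v+iv')\cdot(v+iv')$ satisfies
$$\operatorname{Re}z=|v|^2-|v'|^2,\qquad|z|-\operatorname{Re}z\le2|v'|^2.$$
So $\psi$ is analytic on the tube $|v'|<1+\delta$, with Gaussian decay in $v$ by (5).

Let $\tilde\psi(v)$ be the average of $\psi(v+iv')$ over the circle $|v'|=h$. This function is real and radial. Shifting contours gives
$$\widehat{\tilde\psi}(\xi)=I_0(h|\xi|)\hat\psi(\xi),$$
where the Bessel function $I_0(h|\xi|)$ is the average of $e^{\xi\cdot v'}$ over that circle. By (5),
$$|\nabla\tilde\psi(v)|\le C(1+|v|)T^{-2}e^{-|v|^2/T},\qquad\text{so}\qquad\int(1+|v|)|\nabla\tilde\psi|\le C.\tag{8}$$

*Step 2: deconvolution.* The Fourier transform of $k$ is $\hat k(\xi)=|\xi|K_1(|\xi|)>0$, where $K_1$ is the modified Bessel function. Define
$$m(\xi)=\frac1{\hat k(\xi)\,I_0(h|\xi|)}.$$
We use the following standard Bessel estimates, with $r=|\xi|$:

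- $\hat k\asymp(1+r)^{1/2}e^{-r}$ and $I_0(hr)\asymp(1+r)^{-1/2}e^{hr}$, uniformly for $h\in[1,2]$.
- Derivatives of $I_0(h|\xi|)$ of order $j$ are at most $h^jI_0(h|\xi|)$ in modulus.
- For $r\ge1$, derivatives of $\hat k$ of order at most three are $O(\hat k)$. This follows from $(rK_1)'=-rK_0$ and $K_0'=-K_1$.
- $\hat k=A_1(r^2)+r^2(\log r)A_2(r^2)$ with $A_1,A_2$ entire. So for $r\le1$, its derivatives of orders one, two and three are $O(1)$, $O(\log(2/r))$ and $O(1/r)$.

Together these give
$$|\partial^\beta m(\xi)|\le C(1+1/r)e^{-\delta r/2}\qquad(|\beta|\le3).$$
These are also weak derivatives, because derivatives of order at most two have at worst a logarithmic singularity at the origin. Their $L^{3/2}$ norms are at most $C\delta^{-4/3}$.

Let $\check m$ be the inverse Fourier transform of $m$. The Hausdorff–Young inequality gives $\|(1+|v|)^3\check m\|_3\le C\delta^{-4/3}$. Since $(1+|v|)^{-2}\in L^{3/2}(\mathbb R^2)$, Hölder's inequality yields
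$$\int(1+|v|)|\check m|\le C\delta^{-2}.\tag{9}$$
Set $\nu=\check m*\tilde\psi$. It is real, radial, integrable and $C^1$, and it vanishes at infinity. Comparing Fourier transforms shows that $k*\nu=\psi$. By (8) and (9), $\int|v||\nabla\nu|\le C\delta^{-2}$.

*Step 3: decomposition into discs.* Write $\nu(v)=n(|v|^2)$ and set $d\mu(b)=-\pi b\,n'(b)\,db$. Then $\nu=\int\chi_b\,d\mu(b)$ away from the origin, and
$$\|\mu\|_{\rm TV}=\tfrac12\int|v||\nabla\nu|\le C\delta^{-2}.$$
Convolve with $k$, integrate over $|v|^2>t$, and apply Lemma C.1. ∎

*Proof of Theorem 4.7.* The map $b\mapsto\ell_b\in C[0,T]$ is bounded and continuous. By Lemma C.2, the function $\delta^2F/(2C_0B)$ can therefore be approximated uniformly on $[0,T]$, to any accuracy, by a finite sum
$$F_0=\sum_j\mu_j\ell_{b_j},\qquad\sum_j|\mu_j|\le\tfrac12.$$
Adding two cancelling terms, we may assume $\sum_j|\mu_j|=1/2$.

*Data.* Under $\bar P$, let $z_j\in\mathbb R^N$ and $z_0,z_s\in\mathbb R$ be independent standard Gaussians. Put $z_c=(z_j)_{j\ge1}$ and $x=(z_c,z_s)$. Define
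$$y=\sum_j\sqrt{|\mu_j|}\,z_{j,1}+\frac{z_0}{\sqrt2},\qquad g=\sqrt2\sum_j\operatorname{sign}(\mu_j)\sqrt{|\mu_j|}\,z_{j,1}.$$
Both have variance one. With $\eta=1-1/B$, the training law is
$$P=\big(1+\eta\operatorname{sign}(g)\operatorname{sign}(z_s)\big)\bar P.$$
The marginals of $(y,z_c)$ and of $z_s$ are the same under $P$ and $\bar P$. Thus $\bar w=d\bar P/dP$ is exactly (1). For $w\equiv1$, part 3 of Assumption 4.1 holds, and $U=\eta\operatorname{sign}(g)\operatorname{sign}(z_s)$.

*Neurons.* Let $Z=N(1+\sum_j1/b_j)$. A neuron is drawn as follows:

- with probability $N/(b_jZ)$, it is $\omega^\top z_j$ with $\omega\sim\mathcal N(0,b_jI_N/N)$;
- with probability $N/Z$, it is $\omega z_s$ with $\omega\sim\mathcal N(0,1/N)$.

The kernel operator is $1/Z$ times the projection onto linear functions of $x$, so we take $\kappa=1/Z$. At size $t$, the neuron counts are independent Poisson variables with means $tN/b_j$ and $tN$.

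*Regret.* The operator $G$ is block diagonal. It has blocks $G_j$ and a scalar block $G_s$, and it vanishes on the orthogonal complement of the linear functions of $x$. Hence $Ry$ is linear in $(z_c,z_0)$, and
$$\langle g,Ry\rangle=\sqrt2\sum_j\mu_j[(I+G_j)^{-1}]_{11}.$$
The function $URy$ is odd in $z_s$, so it is orthogonal to every core coordinate. Its inner product with $z_s$ is
$$\zeta:=\eta\,\mathbb E|z_s|\;\mathbb E[\operatorname{sign}(g)Ry]=\frac{2\eta}\pi\langle g,Ry\rangle,$$
by joint Gaussianity of $g$ and $Ry$. Therefore
$$\langle URy,(I-R)URy\rangle=\frac{G_s}{1+G_s}\,\zeta^2.$$

Let $N\to\infty$. Then $G_s\to t$ in probability. By rotation invariance, $[(I+G_j)^{-1}]_{11}$ differs from the normalized trace by $O(N^{-1/2})$ in $L^2$. So it converges in probability to $\ell_{b_j}(t)$, by (7).

Couple all sizes by adding neurons as $t$ increases. The quantities just considered are then monotone in $t$ and have continuous limits, so their convergence is uniform on $[0,T]$. Bounded convergence gives
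$$Q(t)\longrightarrow\frac{8\eta^2}{\pi^2}\,\frac t{1+t}\,F_0(t)^2\quad\text{uniformly on }[0,T].$$
Take $F_0$ sufficiently close to $\delta^2F/(2C_0B)$, and then $N$ sufficiently large. Lemma A.1 gives both claims. ∎

This regret does come with reliance on the spurious feature. The network trained with $\bar w$ has no $z_s$ component. If $\beta_s$ is the coefficient of $z_s$ in the ERM network, then $\zeta\beta_s=d^\top H^{-1}d$ in the notation of Appendix A. It follows that $|\beta_s|\ge B^{-1}|\zeta|\,G_s/(1+G_s)$.

## D Proofs of the Transfer Bounds

For $h\in[1/2,2]$, define $\alpha_h$ by replacing $\pi$ with $\pi/h$ in (2). Parts (a) and (b) of the next lemma are classical potential theory, specialized to the parabola.

**Lemma D.1.** Let $\epsilon\in(0,1)$.

(a) If $f$ is analytic on $D_h$, with $|f|\le M$ there and $|f|\le M\epsilon$ on $[0,t_0]$, then $|f(T)|\le M\epsilon^{\alpha_h}$.

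(b) There is an analytic $f$ on $D_h$, real on the real axis, with $|f|\le1$, $f^2\le\epsilon/2$ on $[0,t_0]$, and $f(T)^2\ge c\,\epsilon^{\alpha_h}$.

(c) $|\partial_h\log\alpha_h|\le C\sqrt T$, and (4) holds.

*Proof.* Put $a=\sqrt{t_0}$, $\beta=\pi/h$ and $k=e^{-\beta a}$, and write $t=u^2$. The map $v=e^{-\beta(u-a)/2}$ sends the strip $|\operatorname{Im}u|<h$ onto the right half-plane, and sends $[-a,a]$ onto $[1,1/k]$. The Schwarz–Christoffel map
$$A(v)=\int_0^v\frac{dz}{\sqrt{(1-z^2)(1-k^2z^2)}}$$
sends the first quadrant onto a rectangle. Its real part is $0$ on the imaginary axis and $A(1)$ on $[1,1/k]$, and it reflects harmonically across the rest of the positive axis.

Thus the harmonic measure of $[0,t_0]$ in $D_h\setminus[0,t_0]$, seen from $T$, is
$$A\big(e^{-\beta(\sqrt T-a)/2}\big)/A(1).\tag{10}$$
This equals $\alpha_h$, by the substitution above and the factorization
$$\cosh\beta u-\cosh\beta a=\tfrac12e^{\beta u}(1-v^2)(1-k^2v^2).\tag{11}$$

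(a) This is the two-constants theorem (Ransford, 1995), that is, the maximum principle applied to $\log|f/M|$.

(b) Map $D_h\setminus[0,t_0]$ conformally by $\varphi$ onto an annulus $1<|z|<\varrho$, with the slit corresponding to the unit circle and $\varphi(T)>0$. The harmonic measure of the slit is $1-\log|\varphi|/\log\varrho$, so $\varphi(T)=\varrho^{1-\alpha_h}$. Comparing moduli with $D_2\setminus[0,1]$ gives $\varrho\le C$.

By uniqueness, $\varphi$ commutes with conjugation. Its boundary values on the two sides of the slit are therefore reciprocal. Hence
$$f=\frac{\varphi^n+\varphi^{-n}}{2\varrho^n}$$
is continuous across the slit, and is analytic on $D_h$ by Morera's theorem. It satisfies $|f|\le1$ on $D_h$, $|f|\le\varrho^{-n}$ on the slit, and $f(T)\ge\frac12\varrho^{-n\alpha_h}$. Choose the least $n$ with $\varrho^{-2n}\le\epsilon/2$.

(c) Let $p_\beta(u)=(\cosh\beta u-\cosh\beta a)^{-1/2}$. Write the difference as a product of two hyperbolic sines and use $\coth z\le1+1/z$. This gives
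$$|\partial_\beta\log p_\beta(u)|\le u/2+1/\beta.$$
By (11), $e^{\beta u/2}p_\beta(u)$ is decreasing. So for $u_0\ge a$, the density proportional to $p_\beta$ on $[u_0,\infty)$ has mean at most $u_0+2/\beta$. Each integral defining $\alpha_h$ therefore has logarithmic derivative $O(\sqrt T)$.

Finally, take $h=1$. On $[0,1]$, convexity gives $v\le A(v)\le vA(1)$. Also $A(1)\le\pi/(2\sqrt{1-k^2})<1/0.6$, since $k\le e^{-\pi}$. Now (10) gives (4). ∎

**Proof of Theorem 4.3.** Set $\delta=1/(4L\sqrt T)$. For $|h-1|\le2\delta$, Lemma D.1(c) gives $|\alpha_h/\alpha-1|\le C/L$. Since $\alpha\log(1/\epsilon)\le L$, it follows that
$$c\,\Pi\le\epsilon^{\alpha_h}\le C\,\Pi.\tag{12}$$

For the upper bound, Lemma A.1 gives $Q\le B^2\epsilon$ on $[0,t_0]$. Apply Lemma D.1(a) with $h=1-\delta$ and the bound (6). Then
$$\mathcal E(T)\le B^2Q(T)\le2B^4\delta^{-3}\epsilon^{\alpha_h}\le C_B(TL)^3\Pi.$$

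For the lower bound, take $f$ from Lemma D.1(b) with $h=1+2\delta$. The function $(|t|-\operatorname{Re}t)/2$ is 1-Lipschitz, so every disc of radius $\delta$ centered in $D_{1+\delta}$ lies in $D_h$. By Cauchy's estimates,
$$F(t)=c\,\delta^2T^{-2}e^{-t/T}f(t)\tag{13}$$
satisfies (5) for a small absolute $c\le1$. Also $F^2\le\epsilon/2$ on $[0,t_0]$. Apply Theorem 4.7 and let $\iota\downarrow0$. Using (12),
$$\Omega\ge c_B\delta^8T^{-4}f(T)^2\ge c_B(TL)^{-8}\Pi.\qquad∎$$

**Proof of Theorem 4.4.** If $\gamma>\gamma^*$, then (4) gives $L-1\ge0.6\,e^{(\gamma-\gamma^*)\sqrt{t_0}}$. The upper bound $C_B(TL)^3e^{1-L}$ therefore tends to zero.

If $\gamma<\gamma^*$, fix $r_0\in(1,r)$ and $h\in(1,2]$ such that $\pi(\sqrt{r_0}-1)/(2h)\ge\gamma$. Define
$$S(t)=\exp\left(-\frac{\cosh(\pi\sqrt{r_0t_0}/2h)}{\cosh(\pi\sqrt t/2h)}\right).$$
The denominator is entire in $t$ and has positive real part on $D_h$. So $S$ is analytic there, with $|S|\le1$. On $[0,\infty)$ it is positive and increasing, and $S\ge1/e$ for $t\ge r_0t_0$. Since $\cosh u/\cosh u'\ge\frac12e^{u-u'}$ for $u,u'\ge0$, we also have $S(t_0)^2\le\epsilon$.

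Put
$$F(t)=c\,e^{-2t/T}\,T^{-2}\int_0^t(t-z)S(z)\,dz.$$
The region $D_h$ is convex, and $|t|\le\operatorname{Re}t+8$ on it. The left side of (5) is at most $Cc(1+|t|/T)^2e^{-2\operatorname{Re}t/T}$. Hence (5) holds with $\delta=h-1$ for a small absolute $c\le1$.

We have $F^2\le\epsilon/4$ on $[0,t_0]$, while
$$F(T)\ge\tfrac12c\,e^{-3}(1-r_0/r)^2.$$
Theorem 4.7 now gives a positive lower bound on $\Omega$ that does not depend on $t_0$. ∎

**Proof of Theorem 4.5.** Define $f_h$ on $D_h$ by
$$f_h(u^2)=\prod_j\tanh\frac{\pi(u-\sqrt{t_j})}{4h}\,\tanh\frac{\pi(u+\sqrt{t_j})}{4h}.$$
The product is even in $u$, and each factor maps the strip $|\operatorname{Im}u|<h$ conformally onto the unit disc. Note that $\Pi=f_1(T)^2$.

With $\beta=\pi/h$, the quantity $-\log f_h(T)$ is a sum of terms $2\operatorname{artanh}(e^{-\beta v/2})$, where $0<v\le2\sqrt T$. The logarithmic derivative in $\beta$ of each term has modulus at most
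$$\frac v{2(1-e^{-\beta v})}\le\frac v2+\frac1{2\beta}.$$
As in (12), this gives $f_h(T)^2\asymp\Pi$ for $|h-1|\le2\delta$, where $\delta=1/(4L\sqrt T)$.

For the lower bound, use $f=f_{1+2\delta}$ in (13) and apply Theorem 4.7. This function vanishes on $\Gamma$, so the bound holds for every $\epsilon>0$.

For the upper bound, take a sequence of problems whose regrets on $\Gamma$ tend to zero and whose regrets at $T$ tend to $\lim_{\epsilon\downarrow0}\Omega$. By (6) and Montel's theorem, a subsequence of their functions $Q$ converges locally uniformly on $D_1$ to some $Q_\infty$.

This limit is nonnegative on $(0,\infty)$ and vanishes on $\Gamma$, so each $t_j$ is a zero of order at least two. Apply the Schwarz lemma repeatedly to $Q_\infty(u^2)$ in the strip of half-width $1-\delta$. It gives
$$Q_\infty(T)\le2B^2\delta^{-3}f_{1-\delta}(T)^2.$$
Lemma A.1 completes the proof. ∎

**Proof of Proposition 4.8.** Fix $w$ and work in $L^2(P_w)$, where the trained network is $y-Ry$. Let $U_e$ be multiplication by $dP_e/dP_w$. Then
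$$\mathcal L_e=\langle Ry,U_eRy\rangle,\qquad\mathbb E_{P_e}[(y-f)f]=\langle Ry,U_e(y-Ry)\rangle.$$
Both risks are thus sums of bounded multilinear forms in $R$ of order at most four. By Theorem 4.6, $J_w$ is analytic on $D_1$ and satisfies $|J_w(t)|\le C'(1-|\operatorname{Im}\sqrt t|)^{-4}$, where we take $C'\ge1$.

For each $w$, choose an analytic $\tilde J_w$, real on the real axis, that obeys this bound and is within $\epsilon$ of the reported values. Such a function exists because $J_w$ is one. Apply Lemma D.1(a) to $\tilde J_w-J_w$ with $h=1-\delta$, where $\delta=1/(4L\sqrt T)$. By (12),
$$|\tilde J_w(T)-J_w(T)|\le CC'\delta^{-4}\epsilon^\alpha.$$
Selecting $\hat w$ to minimize $\tilde J_w(T)$ loses at most twice this amount. ∎

## E Future Directions

Our results assume frozen neurons, square loss and a weight decay that does not change with width. They do not cover feature learning, and so do not contradict the ResNet experiment of Zhou et al. (2022). The polynomial factors in (3) are not optimized, and we have not shown that Proposition 4.8 is sharp for IRMv1 or REx.

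The hard examples use a Gaussian mixture of neurons whose components saturate at different widths. It would be useful to know which conditions on the neuron law enlarge the parabola, and whether standard architectures satisfy them on real data.
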